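# Recovering Subnetworks without Identifying Genes: Unique Factorization and Near-Bayes Clustering of Group-wise Mixtures under Arbitrary Collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-task model of Yao, Dai, Wang, Liu and Zhang, each gene divides the brain regions into subnetworks through regression coefficients that are never observed. The known guarantee first estimates these coefficients, so it needs a well-conditioned design and many more subjects than active coefficients. We show that recovering the subnetworks needs neither. For every design and any number of subjects, a likelihood procedure clusters the regions almost as accurately as a Bayes oracle, on average over the active genes with separated components. The oracle knows all the mixtures and sees each response with an arbitrarily small relative amount of extra noise. With $g$ active genes among $q$, the number of regions need only grow faster than $\log(eq/g)$. The genes themselves may be unidentifiable. The proof rests on a unique factorization theorem: a convolution of mixtures of this type, even an infinite one, determines its factors. The result is statistical, and the procedure is not computationally efficient.

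## 1 Introduction

Clusters are usually sought among observed vectors. Yao et al. (preprint) study clusters that show only in how entities respond to outside factors. They regress the phenotypes of $p$ brain regions on $q$ genes, and model the effects of each gene by a mixture of a point mass at zero and several Gaussians. The mixture labels partition the regions into gene-induced subnetworks. They hope to cluster about as well as if the effects were observed. They prove this for two Gaussian components, assuming a warm start, a sparse Riesz condition, and enough subjects to estimate every regression accurately. More components are left as an open problem.

The conditions on the design are the deeper restriction. Linkage disequilibrium can make a gene a copy of another, or a linear combination of many others, and the active coefficients can outnumber the subjects. No method can then estimate the coefficients. The question is whether the subnetworks are lost too.

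Earlier theory does not answer it. Work on fusing coefficients across tasks (Li and Li, 2026) concerns estimation of the coefficients. Guarantees for worst-case designs, such as those of Chandrasekaran et al. (2025), concern prediction. Empirical Bayes theory for regression (Mukherjee et al., 2023; Fan et al., 2023, 2026; Lee and Deb, 2026) learns one prior common to all coefficients, under conditions on the design. The classical identification theory for sums of independent sources requires non-proportional columns (Kagan et al., 1973; Eriksson and Koivunen, 2004).

We show that the subnetworks survive arbitrary collinearity. From a logarithmic number of regions we produce a list of partitions that can be matched one-to-one with the true ones. Their average error is nearly that of a Bayes oracle facing slightly more noise (Theorem 2). Collinearity may hide which gene induces a partition, but not knowing the genes and their mixtures costs almost nothing in finding the partition. This is due to the point mass at zero, which forces convolutions of these mixtures to factor uniquely (Theorem 1). Without it the conclusion is false.

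Several devices are borrowed. Factoring a law through the zeros of its moment generating function is classical (Linnik and Ostrovskii, 1977). We control the reuse of data by mutual information, as in Xu and Raginsky (2017). A small random perturbation of the observations is a standard way to avoid phase transitions (Montanari, 2008).

Section 2 gives the model and the benchmark, and Section 3 the procedure. Section 4 contains the theorems and their proofs. Section 5 treats special cases and sharpness.

## 2 Model

We observe $p$ tasks, one for each region,

$$y_j=\sum_{\ell=1}^q X_\ell b_{\ell j}+\varepsilon_j\in\mathbb R^n,\qquad j=1,\dots,p. \tag{2.1}$$

The matrices $X_\ell\in\mathbb R^{n\times d_\ell}$ are known, and $\varepsilon_j\sim N(0,\sigma^2I)$ with $\sigma>0$ known. Genes outside an unknown active set $S$ have $b_{\ell j}=0$. For $\ell\in S$, the label $z_{\ell j}$ equals $k\in\{0,\dots,K_\ell\}$ with probability $w_{\ell k}$. Given the label $k$, we have $b_{\ell j}=0$ if $k=0$ and $b_{\ell j}\sim N(\mu_{\ell k},I)$ otherwise. All pairs $(z_{\ell j},b_{\ell j})$ and all noise vectors are independent.

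Let $\theta$ collect $S$ and the mixtures. Write $P_\theta$ for the law of one task and $\Sigma=\Sigma_\theta$ for its covariance. Throughout, $G$ denotes an independent standard Gaussian vector, and $\|\cdot\|$ is the Euclidean or operator norm.

Our benchmark is an oracle that knows $\theta$ and may use any rule $\psi$:

$$R_\ell(\epsilon)=\min_\psi\ \mathbb P\big\{\psi(y_1+\sqrt\epsilon\,\Sigma^{1/2}G)\ne z_{\ell1}\big\}. \tag{2.2}$$

The extra noise multiplies the variance of each linear function of $y_1$ by $1+\epsilon$. The function $R_\ell$ is nondecreasing, and $R_\ell(0)$ is the exact Bayes error. For an estimated partition $\hat z=(\hat z_1,\dots,\hat z_p)$, let

$$\mathrm{err}(\hat z,z_\ell)=\min_{\varphi\text{ injective}}\ \frac1p\sum_{j=1}^p\mathbb 1\{\varphi(\hat z_j)\neq z_{\ell j}\}.$$

Two components of a gene cannot be distinguished if their centers differ only in a direction that the data do not see. We therefore measure the error on the set $S_\Delta$ of active genes satisfying

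$$\|\Sigma^{-1/2}X_\ell(\mu_{\ell k}-\mu_{\ell k'})\|\ge\Delta\,\|\Sigma^{-1/2}X_\ell\|,\qquad 1\le k<k'\le K_\ell. \tag{2.3}$$

For $d_\ell=1$, this follows from the usual separation $|\mu_{\ell k}-\mu_{\ell k'}|\ge\Delta$, whatever the design. For $K_\ell=1$ it is vacuous. Both (2.2) and (2.3) are unchanged by invertible linear transformations of the responses.

## 3 Methodology

Once the coefficients are integrated out, $P_\theta$ has a positive density $f_\theta$. The point mass is thus no obstacle to maximum likelihood. The maximizer may select the wrong genes, but we will show that its posterior label probabilities are nearly the right ones.

Fix positive constants $d_0,M,w_*,\Delta$ and $\epsilon\in(0,1)$. Call a mixture *admissible* if it has dimension at most $d_0$, at least one Gaussian component, centers of norm at most $M$, and all weights, including $w_0$, at least $w_*$. Let $g\in\{1,\dots,q\}$ be a known bound on $|S|$.

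For a sample of $p'$ tasks, take a minimal $1/p'$-net of the admissible weights and centers, for each dimension and number of components. Let $\mathcal N$ consist of the parameters with at most $g$ active genes whose mixtures lie in these nets. The *MLE* maximizes $\prod_jf_{\theta'}(y_j)$ over $\theta'\in\mathcal N$, with ties broken in a fixed order.

- **Step 1.** Compute the MLE $\tilde\theta$ from $\lceil\{p\log(eq/g)\}^{1/2}\rceil$ pilot tasks. Multiply (2.1) by $\Sigma_{\tilde\theta}^{-1/2}$, and work in these coordinates from now on.

- **Step 2.** Compute the MLE $\hat\theta$ from the remaining tasks. Let $\hat\Pi$ project onto the eigenvectors of $\hat\Sigma=\Sigma_{\hat\theta}$ with eigenvalues in $[1/4,4]$.

- **Step 3.** Draw $u$ uniformly from $[\epsilon/8,\epsilon/4]$. Set $x_j=\hat\Pi y_j+\sqrt u\,G_j$ and $\tau=u^{3/2}(M^2+d_0)^{-1/2}$.

- **Step 4.** For each gene $m$ active in $\hat\theta$, put $A_m=\hat\Pi X_m$. If $\|A_m\|\le\tau$, report the one-cell partition. Otherwise merge, transitively, the Gaussian components whose projected centers $A_m\hat\mu_{mk}$ are within $\Delta\tau/4$. Assign task $j$ to the merged label $k$ that maximizes
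$$\mathbb P_{\hat\theta}\{\text{label of gene }m\text{ is }k\mid x_j,u\}+\epsilon U_{mjk},$$
where the $U_{mjk}$ are independent and uniform on $[0,1]$.

Pad the output with one-cell partitions to obtain $\hat z_1,\dots,\hat z_g$.

## 4 Theoretical results

We consider an arbitrary sequence of problems in which $n,p,q,g,\sigma$, the design and $\theta$ all vary, while the constants of Section 3 stay fixed. There are two assumptions.

- **Assumption 1 (mixtures):** $|S|\le g$, and every active gene has an admissible mixture.
- **Assumption 2 (number of tasks):** $p/\log(eq/g)\to\infty$.

The letters $c,C$ denote positive constants. For a law $P$, write $TP+v$ for its image under $x\mapsto Tx+v$, and $P^u$ for the density of $P*N(0,uI)$. Write $P\approx P'$ if the Wasserstein distance satisfies $W_2^2(P,P')=o(g)$. "Most" genes means all but $o(g)$ of them, and $o(1)$ bounds are then uniform over those genes. If nonnegative numbers sum to $o(g)$, most of them are $o(1)$.

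A *system* $\mathcal A$ is the law of a vector

$$a=a_0+\sum_{\ell=1}^gA_\ell b_\ell+\gamma,\qquad \mathrm{Cov}(a)\preceq4I,$$

together with this representation. Here $a_0$ and the $A_\ell$ are fixed, the $b_\ell$ have admissible mixtures with labels $z_\ell$, $\gamma$ is Gaussian, and all terms are independent. We pad with $A_\ell=0$ when necessary. The law of $A_\ell b_\ell$ is called a *factor*. Since $\mathrm{Cov}(b_\ell)\succeq w_*I$,

$$\sum_\ell A_\ell A_\ell^\top\preceq CI. \tag{4.1}$$

Consequently, for an orthogonal projection $\Pi$ of corank $o(g)$, taking traces gives

$$\sum_\ell\|(I-\Pi)A_\ell\|^2=o(g),\qquad \mathcal A\approx\Pi\mathcal A+(I-\Pi)\mathbb Ea. \tag{4.2}$$

We use four known results.

**Lemma 1** (Marton, 1986; Talagrand, 1996). *If $P$ is a product law on at most $g$ finite coordinates, any law $Q$ can be coupled with $P$ at expected Hamming distance at most $\{g\,\mathrm{KL}(Q\|P)/2\}^{1/2}$. If $P$ is standard Gaussian, then $W_2^2(Q,P)\le2\,\mathrm{KL}(Q\|P)$.*

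**Lemma 2** (Verdú, 2010). *For laws $Q,P$ on $\mathbb R^n$ with finite second moments and $t>0$,*
$$\frac12\int_t^\infty\mathbb E_{Q^u}\|\nabla\log(Q^u/P^u)\|^2\,du=\mathrm{KL}(Q^t\|P^t).$$

By convexity of KL, the right side is at most $W_2^2(Q,P)/(2t)$.

**Lemma 3** (Yakowitz and Spragins, 1968). *Finitely many distinct nondegenerate Gaussian laws on $\mathbb R^k$ are linearly independent.*

Convolution with $N(0,I)$ extends this to degenerate Gaussians, including point masses.

**Lemma 4** (Heilbronn, 1937; Rohrbach, 1937; Kuipers and Niederreiter, 1974). *(i) The integers divisible by none of $D_1,\dots,D_r$ have density at least $\prod_i(1-1/D_i)$. (ii) For $\alpha\ne0$, the sequence $\alpha\sqrt{2j+1}$ is uniformly distributed modulo one.*

The argument has four parts. Proposition 1 shows that the fitted law is close to the true one. Theorem 1 shows that a law determines its factors, and Proposition 2 makes this stable in every dimension. Proposition 3 passes from factors to posteriors. Theorem 2 combines them.

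**Proposition 1.** *Let $\hat\theta$ be the MLE from $p'$ tasks, where $p'/\log(eq/g)\to\infty$. Let $Q$ be the conditional law of one of these tasks given $\hat\theta$. Outside an event of probability $o(1)$,*
$$\Sigma^{-1/2}Q\approx\Sigma^{-1/2}P_\theta,\qquad \hat\Sigma^{-1/2}Q\approx\hat\Sigma^{-1/2}P_{\hat\theta},$$
*and all but $o(g)$ eigenvalues of $\Sigma^{-1}\hat\Sigma$ lie in $[1/2,2]$.*

*Proof of Proposition 1.* We have $\log|\mathcal N|\le g\log(eq/g)+Cg\log p'$. Rounding $\theta$ gives $\theta^0\in\mathcal N$, and comparing the laws of the pairs $(z_\ell,b_\ell)$ gives $\mathrm{KL}(P_\theta\|P_{\theta^0})\le Cg/p'$. The tasks are independent and $\hat\theta$ is symmetric in them, so
$$\mathbb E\,\mathrm{KL}(Q\|P_\theta)=I(y_1;\hat\theta)\le\log|\mathcal N|/p'=o(g).$$
By symmetry and the definition of the MLE,
$$\mathbb E\,\mathrm{KL}(Q\|P_{\hat\theta})=I(y_1;\hat\theta)+\frac1{p'}\mathbb E\sum_j\log\frac{f_\theta(y_j)}{f_{\hat\theta}(y_j)}\le I(y_1;\hat\theta)+\mathrm{KL}(P_\theta\|P_{\theta^0})=o(g).$$
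By Markov's inequality, both divergences are $o(g)$ with probability tending to one.

Under $P_\theta$, write $y=F(z,\xi)$, where the standard Gaussian vector $\xi$ collects the noise and the within-component deviations $\xi_\ell$. Tilt the law of $(z,\xi)$ by $(dQ/dP_\theta)(y)$. Then $y\sim Q$, and the divergence from the untilted law is still $o(g)$.

By the chain rule and Lemma 1, couple the tilted $z$ with an untilted $z'$ at expected Hamming distance $o(g)$. Given $z$, and independently of $z'$, couple $\xi$ with a standard Gaussian $\xi'$ so that $\mathbb E\|\xi-\xi'\|^2=o(g)$. Then $\xi'$ is independent of $(z,z')$. Since $\sigma^2I+\sum_{\ell\in S}X_\ell X_\ell^\top\preceq\Sigma/w_*$,
$$\mathbb E\|\Sigma^{-1/2}\{F(z,\xi)-F(z',\xi')\}\|^2\le C\,\mathbb E\|\xi-\xi'\|^2+C\,\mathbb E\!\!\sum_{\ell:z_\ell\ne z'_\ell}\!\!(2M+\|\xi'_\ell\|)^2=o(g).$$
The same argument applies to $\hat\theta$.

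Finally, choose coordinates with $\Sigma+\hat\Sigma=I$ and $\Sigma=\mathrm{diag}(s_i)$. In these coordinates $P_\theta\approx Q\approx P_{\hat\theta}$. Comparing standard deviations coordinate by coordinate gives $\sum_i(\sqrt{s_i}-\sqrt{1-s_i})^2=o(g)$, which proves the last claim. □

The next theorem allows equal or proportional matrices. It must also allow infinitely many factors, because these arise as limits of finite designs.

**Theorem 1 (unique factorization).** *Let $b_i$ be countably many independent vectors with admissible mixtures. Let $A_i\neq0$ be matrices with a common number of rows and $\sum_i\|A_i\|^2<\infty$. Let $\gamma$ be any independent Gaussian vector. Then the law of*
$$\sum_iA_i(b_i-\mathbb Eb_i)+\gamma$$
*determines the laws of the vectors $A_ib_i$, with multiplicities, up to order.*

*Proof of Theorem 1.* Take two representations of the same law. Distinct factors have distinct real-analytic moment generating functions. Hence almost every vector $v$ has $A_i^\top v\ne0$ for all factors of both representations, and projects distinct factors to distinct laws. It suffices to identify these projections.

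The $i$-th projected factor has Gaussian variance $c_i=\|A_i^\top v\|^2>0$ and centers $|m_{ik}|\le M\sqrt{c_i}$, with $\sum_ic_i<\infty$. After centering, its moment generating function $F_i$ is a zero-free entire function times
$$1+e^{c_it^2/2}\sum_{k\ge1}\frac{w_{ik}}{w_{i0}}e^{m_{ik}t}. \tag{4.3}$$
Hoeffding's lemma gives $|F_i(t)|\le\exp(Cc_i|t|^2)$ on $\mathbb C$. Also $F_i(0)=1$ and $F_i'(0)=0$. By Cauchy's estimates, $|F_i(t)-1|\le Cc_i|t|^2$ when $c_i|t|^2\le1$, so $\prod_iF_i$ converges locally uniformly and vanishes only where a term does. Jensen's formula gives
$$\#\{t:|t|\le R,\ F_i(t)=0\}\le Cc_iR^2\quad\text{for all }i\text{ and }R. \tag{4.4}$$

Cancel the factors common to both representations, and suppose that some remain. Give index $0$ to a remaining factor with the largest $c_i$, and let $i\ge1$ index the remaining factors of the other representation. Every zero of $F_0$ must be a zero of some $F_i$ with $i\ge1$. We find one that is not.

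For $\mathrm{Re}\,t$ large, (4.3) equals $1+e^{h_i(t)}$. Factoring out the term with the largest center and expanding the logarithm gives
$$h_i(t)=\tfrac12c_it^2+\alpha_it+\beta_i+\sum_\lambda\gamma_{i\lambda}e^{-\lambda t}.$$
The coefficients are real, $\lambda$ runs over a locally finite subset of $(0,\infty)$ bounded away from zero, and the series converges absolutely. For each large odd $k$ there is a point $t_k$ with
$$h_0(t_k)=\mathrm i\pi k,\qquad t_k=(1+\mathrm i)\sqrt{\pi k/c_0}-\alpha_0/c_0+o(1).$$
To see this, solve the equation without the series and draw the circle of radius $1/k$ around the root in the first quadrant. On this circle the quadratic differs from $\mathrm i\pi k$ by order $k^{-1/2}$, while the series is $O(e^{-c\sqrt k})$. Rouché's theorem applies.

The $t_k$ are distinct zeros of $F_0$. Put $E_i=\{k:F_i(t_k)=0\}$ and $\delta_i=h_i/c_i-h_0/c_0$. Densities below are relative to the odd integers.

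*Case 1: $\delta_i\not\equiv0$.* For large $k\in E_i$, both $h_i(t_k)$ and $h_0(t_k)$ are imaginary, so $\mathrm{Re}\,\delta_i(t_k)=0$. The quadratic terms of $\delta_i$ cancel. If its affine part is nonzero, then $E_i$ is finite. Otherwise $\delta_i(t)=\gamma e^{-\lambda t}(1+o(1))$ for some real $\gamma\ne0$ and $\lambda>0$. Then $\cos(\lambda\sqrt{\pi k/c_0})\to0$ along $E_i$, and $E_i$ has density zero by Lemma 4(ii).

*Case 2: $\delta_i\equiv0$.* Here $c_i<c_0$, since equality would make the two factors identical. For large $k\in E_i$, the number $kc_i/c_0$ is an integer. So either $E_i$ is finite, or $c_i/c_0$ is rational and its reduced denominator $D_i$ divides every large $k\in E_i$. In the latter case $D_i$ is odd, $D_i\ge3$, and $1/D_i\le c_i/c_0$.

It follows that $\rho=\prod_i(1-1/D_i)>0$, where the product is over all such $i$. By Lemma 4(i), for each $I$ the complement of $\bigcup_{i\le I}E_i$ has lower density at least $\rho$. By (4.4), $\bigcup_{i>I}E_i$ has upper density at most $C\sum_{i>I}c_i/c_0$, which is below $\rho$ for large $I$. Some $k$ therefore lies in no $E_i$, a contradiction. □

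Proposition 1 gives a squared Wasserstein error of $o(g)$, which still allows the two laws to be almost mutually singular. Even so, it determines most factors.

**Proposition 2.** *If $\mathcal A\approx\mathcal B$ are systems with factors $\nu_\ell$ and $\nu'_\ell$, there is a permutation $\varpi$ with $\sum_\ell W_2^2(\nu_{\varpi(\ell)},\nu'_\ell)=o(g)$.*

*Proof of Proposition 2.* Couple $a\sim\mathcal A$ and $a'\sim\mathcal B$ with $\mathrm{tr}\,\mathrm{Cov}(a-a')\le\eta^2g$, where $0<\eta\to0$. Project both systems onto the eigenvectors of this covariance with eigenvalues at most $\eta$. The corank is at most $\eta g$, so by (4.2) the factors move by a total squared distance of $o(g)$. We may thus assume
$$\mathrm{Cov}(a-a')\preceq\eta I. \tag{4.5}$$

Match the factors greedily, always taking the closest remaining pair with one factor from each system. We claim that the largest matched distance tends to zero. Otherwise, along a subsequence, some pair stays a positive distance apart. One of its members, $\nu^\circ$, then has standard deviation at least $2c$ along some unit vector $v$ in the span of its support.

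Let $T$ be the set of factors of either system with standard deviation at least $c$ along $v$. The covariance bound gives $|T|\le8/c^2$, and factors outside $T$ are at distance at least $c$ from $\nu^\circ$. The supports of the factors in $T$ span a space $V$ of bounded dimension. Passing to a subsequence, identify $V$ with a fixed Euclidean space.

Project each system onto $V$ and order its factors by decreasing $\|P_VA_i\|$. By (4.1), $\sum_i\|P_VA_i\|^2\le C$. A diagonal subsequence makes every projected factor converge, as well as the total covariance. The centered factors beyond the $I$-th have total third absolute moment $O(I^{-1/2})$. At each fixed argument, their product of characteristic functions is therefore Gaussian up to an error $O(I^{-1/2})$. Letting $I\to\infty$, the centered projection of each system converges in law to a sum of the form in Theorem 1.

By (4.5) the two limits agree. So $\lim\nu^\circ$ occurs the same number of times, say $r\ge1$, among the limiting factors of each system. A factor whose projection tends to $\lim\nu^\circ$ eventually belongs to $T$, and so equals its projection.

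Hence exactly $r$ factors of each system are within $o(1)$ of $\nu^\circ$, and all the others stay a positive distance away. The greedy rule matches these $2r$ factors among themselves. This contradicts the choice of $\nu^\circ$. □

Close priors need not give close posteriors, because small errors in many genes can accumulate. We show instead that the posterior of one gene is determined by its own factor and by the shape of the marginal density along its own columns.

Call a gene $(A,z,b)$ of $\mathcal A$ and a gene $(A',z',b')$ of $\mathcal B$ *aligned* if $\|AA^\top-A'A'^\top\|=o(1)$ and there is a map $\varphi$ from the labels of the first onto those of the second, with $\varphi^{-1}(0)=\{0\}$, such that
$$\|A\mu_k-A'\mu'_{\varphi(k)}\|=o(1)\quad(k\ge1),\qquad \sum_{k:\varphi(k)=k'}w_k=w'_{k'}+o(1).$$
Write $\mathcal A\{\cdot\mid x\}$ for the posterior given $x=a+\sqrt uG$, computed with $u$ known and as though $a\sim\mathcal A$.

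**Proposition 3.** *Let $\mathcal A,\mathcal B$ be systems and $Q$ any law with $Q\approx\mathcal A\approx\mathcal B$. Let $J$ be a set of disjoint pairs of genes, aligned uniformly. Fix $t>0$, let $u$ be uniform on $[t,2t]$, and let $x\sim Q^u$. Then*
$$\sum_J\mathbb E\max_k\big|\mathcal A\{\varphi(z)=k\mid x\}-\mathcal B\{z'=k\mid x\}\big|=o(g).$$

*Proof of Proposition 3.* Couple $a\sim Q$ optimally with $\tilde a\sim\mathcal A$. By Lemma 2 and (4.1), each of
$$\mathbb E_{Q^u}\Big\|A^\top\nabla\log\frac{Q^u}{\mathcal A^u}\Big\|^2,\qquad \mathbb E_{Q^u}\Big\|A'^\top\nabla\log\frac{Q^u}{\mathcal B^u}\Big\|^2,\qquad \mathbb E\|A^\top(a-\tilde a)\|^2 \tag{4.6}$$
is $o(g)$ when summed over $J$ and averaged over $u$. Suppose the proposition fails. Along a subsequence we can then choose one pair and one $u$ for which the quantities (4.6) tend to zero, while the posteriors differ by at least $c$ with probability at least $c$. We pass to further subsequences freely, and assume that $u$, the two mixtures and the singular values of $A$ converge.

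Let $V$ be spanned by the left singular vectors of $A$ whose singular values have positive limits, and identify it with $\mathbb R^h$, where $h\ge0$. By alignment, $P_VA\to\bar A$ and $P_VA'\to\bar A'$, both of rank $h$. Also $\|(I-P_V)[A,A']\|\le\kappa$ for some $0<\kappa\to0$.

*Choice of a point $x$.* Joint convexity gives $\int Q^u(x-v)^2/Q^u(x)\,dx\le\exp(\|v\|^2/u)$ for every $v$. Integrate the gradient in (4.6) along the segment from $x$ to $x+A\beta$ and apply Cauchy–Schwarz. For each fixed $\beta$ this yields
$$\log\frac{Q^u(x+A\beta)}{Q^u(x)}-\log\frac{\mathcal A^u(x+A\beta)}{\mathcal A^u(x)}\to0\quad\text{in probability}. \tag{4.7}$$
The same holds for $(A',\mathcal B)$.

Put $v=P_V(x-a)$ and $v^\perp=[A,A']^\top(I-P_V)(x-a)$. We claim that
$$\mathbb E_Q\big[\exp(\|v\|^2/2u)\mid x\big]\quad\text{and}\quad\mathbb E_Q\big[\exp(\|v^\perp\|/\kappa)\mid x\big] \tag{4.8}$$
are bounded in probability. The second has bounded mean, since $x-a=\sqrt uG$. The first equals $(2\pi u)^{-h/2}$ divided by the conditional density of $P_Vx$ given $(I-P_V)x$. That density is below $\delta$ with probability at most
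$$C\delta R^h+\mathbb P\{\|P_V(x-\mathbb E\tilde a)\|>R\}.$$
The last term is $O(R^{-2})$ by the third quantity in (4.6), the bound on $\mathrm{Cov}(\tilde a)$, and $\|P_V\,\cdot\|\le C\|A^\top\cdot\|$. This proves the claim.

We can therefore choose deterministic points $x$ at which the posteriors differ by at least $c$, the quantities (4.8) are bounded, and (4.7) and its analogue hold for every rational $\beta$.

*The posterior of the noise.* By (4.8), the $Q$-posterior law of $v$ has a limit $\omega$ with
$$\int\exp(\|v\|^2/2u)\,\omega(dv)<\infty. \tag{4.9}$$
Let $\xi=A^\top(x-a)/u$. For any law $P$ of $a$,
$$P^u(x+A\beta)/P^u(x)=\exp(-\|A\beta\|^2/2u)\ \mathbb E_P\big[\exp(-\beta^\top\xi)\mid x\big].$$
By (4.8), the $Q$-posterior moment generating function of $\xi$ converges to that of $\bar A^\top v/u$ with $v\sim\omega$. By (4.7), the $\mathcal A$-posterior one has the same limit at rational points, and hence everywhere by convexity. So the $\mathcal A$-posterior law of $\xi$ converges to the law of $\bar A^\top v/u$.

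*The posterior of the label.* Work under the $\mathcal A$-posterior. Put $H=A^\top A/u$ and $\zeta=\xi+Hb$, which is a function of $a-Ab$. Let $\Lambda$ be the prior law of $(z,b)$. Given $\zeta$, the law of $(z,b)$ is proportional to
$$\exp(\zeta^\top b-b^\top Hb/2)\,\Lambda(dz,db). \tag{4.10}$$
Given $z=k\ne0$, this implies $b-\xi-\mu_k\sim N(0,I+H)$. Since $\xi$ is tight, so is $(z,b,\xi,\zeta)$. Take a limit of its law. The kernel (4.10) is weakly continuous in $\zeta$, $H$ and the mixture parameters, so it also describes the limit.

In the limit, $\xi=\bar A^\top v/u$ for a unique $v$, which has law $\omega$. Put $r=v+\bar Ab$, so that $\zeta=\bar A^\top r/u$. By (4.10), the law of $(r,z,b)$ has the form
$$\exp(-\|r-\bar Ab\|^2/2u)\,\lambda(dr)\,\Lambda(dz,db) \tag{4.11}$$
for some measure $\lambda$. Hence $\exp(\|v\|^2/2u)\,\omega(dv)$ is the convolution of $\lambda$ with the law of $-\bar Ab$. By (4.9), $\lambda$ is finite. The characteristic function of $\bar Ab$ is analytic, so it is nonzero on a dense set. Thus $\omega$ and the law of $\bar Ab$ determine $\lambda$.

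By (4.11), the limiting posterior of $\varphi(z)$ is determined by $\omega$ and the prior law of $(\varphi(z),\bar Ab)$. The same argument applies to $\mathcal B$ with the same $\omega$. Alignment says that $(z',\bar A'b')$ has the same prior law as $(\varphi(z),\bar Ab)$. The two posteriors therefore have the same limit, a contradiction. □

We can now prove the main result.

**Theorem 2.** *Under Assumptions 1 and 2, for any sequence of designs, there are injections $\varpi:S\to\{1,\dots,g\}$, depending on the data only through $(\tilde\theta,\hat\theta)$, such that*
$$\mathbb E\,\frac1g\sum_{\ell\in S_\Delta}\mathrm{err}(\hat z_{\varpi(\ell)},z_\ell)\ \le\ \frac1g\sum_{\ell\in S_\Delta}R_\ell(\epsilon)+\epsilon+o(1).$$
*Moreover, the expected number of indices $m\notin\varpi(S)$ for which $\hat z_m$ has more than one cell is $o(g)$.*

*Proof of Theorem 2.* The pilot tasks are a vanishing fraction of all tasks and can be ignored. Condition on values of $(\tilde\theta,\hat\theta)$ for which the conclusions of Proposition 1 hold, and use the coordinates of Step 1. The MLE does not depend on the coordinates, so $\hat\theta$ is independent of the pilot. A non-pilot task $y$ has the conditional law $Q$ of Proposition 1.

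*Four systems.* Let $\Pi^*$ project onto the eigenvectors of $\Sigma$ with eigenvalues in $[1/2,2]$. By Proposition 1 for $\tilde\theta$, it has corank $o(g)$. By Proposition 1 for both estimates, $I/4\preceq\hat\Sigma\preceq4I$ as quadratic forms on a subspace of codimension $o(g)$. So $\hat\Pi$ has corank $o(g)$, by the Courant–Fischer theorem. The same is then true of the projection $\Pi$ onto the intersection of their ranges. Define
$$\mathcal A=\hat\Pi P_{\hat\theta},\qquad\mathcal B=\Pi P_\theta,\qquad\mathcal C=\Pi^*P_\theta,\qquad\mathcal D=\Sigma^{-1/2}P_\theta.$$

Proposition 1 gives $\hat\Pi Q\approx\mathcal A$ and $\Pi^*Q\approx\mathcal C$. Hence $\Pi\mathcal A\approx\Pi Q\approx\mathcal B$, and (4.2) gives
$$\hat\Pi Q\approx\mathcal A\approx\mathcal B+v_1,\qquad\Pi^*Q\approx\mathcal C\approx\mathcal B+v_2, \tag{4.12}$$
with $v_1,v_2\in\ker\Pi$. The posterior under $\mathcal B+v_i$ does not involve $v_i$ and depends on $x$ only through $\Pi x$.

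Apply (4.2) to $\mathcal C$ and $\mathcal D$. For most $\ell\in S$ we have $\|(\Pi^*-\Pi)X_\ell\|=o(1)$ and, uniformly over bounded $\beta$,
$$2^{-1/2}\|\Sigma^{-1/2}X_\ell\beta\|-o(1)\le\|\Pi X_\ell\beta\|\le2^{1/2}\|\Sigma^{-1/2}X_\ell\beta\|. \tag{4.13}$$

*The matching.* Take $\varpi$ from Proposition 2 for $\mathcal A$ and $\mathcal B+v_1$, and write $m=\varpi(\ell)$. For most pairs, the two factors are at distance $o(1)$. Each pair lives in a space of dimension at most $2d_0$, so we may take subsequential limits and apply Lemma 3. This gives
$$\|A_mA_m^\top-\Pi X_\ell X_\ell^\top\Pi\|=o(1).$$
If $\|A_m\|$ stays away from zero, it also shows that the two limits have the same mass at zero and the same weighted set of centers. Most fitted genes matched to padding have $\|A_m\|=o(1)$, which proves the last claim of the theorem.

Let $\tau_0>0$ be the smallest possible value of $\tau$. For most $\ell\in S_\Delta$ with $\|A_m\|>\tau_0$, (2.3) and (4.13) show that the centers $\Pi X_\ell\mu_{\ell k}$ are at least $\Delta\|A_m\|/2-o(1)$ apart. The pair is therefore aligned by the map $\varphi$ that sends each fitted center to the nearest true one. When $\|A_m\|>\tau$, the merged labels of Step 4 are exactly the fibers of $\varphi$.

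*Comparison with an ideal rule.* Most genes of $\mathcal C$ are aligned with their copies in $\mathcal B$. Apply Proposition 3 to both chains in (4.12), using the same $G$. The two $\mathcal B$-posteriors coincide, because $\Pi\hat\Pi y=\Pi\Pi^*y$. Summing over the aligned pairs above,
$$\sum\mathbb E\max_k\Big|\mathcal A\{\varphi(z_m)=k\mid\hat\Pi y+\sqrt uG\}-\mathcal C\{z_\ell=k\mid\Pi^*y+\sqrt uG\}\Big|=o(g). \tag{4.14}$$

Define an ideal rule for gene $\ell$ as follows. If $\|\Pi^*X_\ell\|\le\tau$, it outputs the label of largest prior weight. Otherwise it maximizes the $\mathcal C$-posterior plus $\epsilon$ times independent uniforms. Where $\varphi$ matches the merged labels with the true ones, we use the uniforms of Step 4.

Both $\tau$ and the uniforms have bounded densities, and $\|A_m\|=\|\Pi^*X_\ell\|+o(1)$ for most pairs. By (4.14), our relabeled output differs from the ideal rule on $o(g)$ genes of $S_\Delta$ in expectation. The relabeling is injective and is the same for all tasks.

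*Risk of the ideal rule.* This rule does not involve $\hat\theta$, so we now condition only on the pilot. Then $y\sim P_\theta$.

Suppose first that $\|\Pi^*X_\ell\|\le\tau$. For most such $\ell$, (4.13) gives $\|\Sigma^{-1/2}X_\ell\|\le\sqrt2\,\tau+o(1)$. Delete $X_\ell b_\ell$ from the observation in (2.2). The joint law of this observation and $z_\ell$ changes in total variation by at most
$$\mathbb E\|\Sigma^{-1/2}X_\ell b_\ell\|/\sqrt{2\pi\epsilon}\le\epsilon+o(1).$$
After the deletion the observation is independent of $z_\ell$. So the constant guess has error at most $R_\ell(\epsilon)+\epsilon+o(1)$.

For the other genes, the ideal rule is within $\epsilon$ of the Bayes error given $\Pi^*y+\sqrt uG$. Since $u\,\Pi^*\Sigma^{-1}\Pi^*\preceq(\epsilon/2)I$, this observation can be degraded to $\Pi^*\Sigma^{-1/2}y+\sqrt{u'}G$ for any $u'\in[\epsilon/2,\epsilon]$. Apply Proposition 3 with $Q=\mathcal D$ to $\mathcal D$ and the translate of $\Pi^*\mathcal D$ given by (4.2). Summed over genes and averaged over $u'$, the Bayes errors with and without $\Pi^*$ differ by $o(g)$. Without $\Pi^*$, the error is $R_\ell(u')\le R_\ell(\epsilon)$. Adding the two cases proves the theorem. □

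**Remark 1.** The sequence of problems was arbitrary. The $o(1)$ term is therefore bounded by a function of $p/\log(eq/g)$ and the fixed constants alone, uniformly in $n$, $\sigma$, $\theta$ and the design. In particular, $\epsilon$ may tend to zero slowly as a function of that ratio.

**Remark 2.** The proof uses compactness, so it gives no explicit rate and keeps $d_0$, $M$ and $w_*$ fixed. The MLE and the posterior are both computed by exponential enumeration. Finally, $R_\ell(\epsilon)$ can be much larger than $R_\ell(0)$, for example when some effects are far smaller than others in the same directions. We do not know whether Theorem 2 holds with $R_\ell(0)$ for every design. The next section gives two regimes in which the distinction disappears.

## 5 Special cases and sharpness

### 5.1 Exact optimality

Suppose Assumptions 1 and 2 hold, $|S|=g$, and the Gaussian centers of each gene are at least a constant $M_2>0$ apart. Let $X_S$ collect the active blocks. Run the procedure with $\epsilon\to0$ as in Remark 1. Write $R_\ell^{\rm opt}$ for the Bayes error when $b_{\ell j}$ itself is observed.

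**Corollary 1.** *If $\lambda_{\min}(X_S^\top X_S)/\sigma^2\to\infty$ and $\Delta=M_2\{w_*/(2+M^2)\}^{1/2}$, the expected average error over $S$ is at most $g^{-1}\sum_{\ell\in S}R_\ell^{\rm opt}+o(1)$.*

*Proof of Corollary 1.* Let $F$ be the $\ell$-th block of rows of $(X_S^\top X_S)^{-1}X_S^\top$. Then $FX_\ell=I$ and eventually $F\Sigma F^\top\preceq(2+M^2)I$. Hence $\|\Sigma^{-1/2}X_\ell\beta\|\ge(2+M^2)^{-1/2}\|\beta\|$. Since $\|\Sigma^{-1/2}X_\ell\|\le w_*^{-1/2}$, we get $S_\Delta=S$.

Applying $F$ to the observation in (2.2) gives $b_\ell$ plus independent Gaussian noise with covariance $o(1)$. Assign label zero inside a slowly shrinking ball around the origin, and use the Gaussian discriminant rule outside it. This rule has error $R_\ell^{\rm opt}+o(1)$, and Theorem 2 applies. □

For fixed block size, this realizes the hope of Yao et al. for any bounded number of components. It needs no warm start and no condition on the inactive genes. It does not reproduce their explicit rate.

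**Corollary 2.** *Let $d_\ell=1$, $\Delta=M_2$ and $\|X_S\|/\sigma=O(1)$. Suppose the average exact Bayes error at noise level $s\sigma$ converges to $\mathcal R(s)$ for each $s\ge1$. Then the expected average error is at most $\mathcal R(1+)+o(1)$.*

*Proof of Corollary 2.* Here $S_\Delta=S$ and $\Sigma\preceq C\sigma^2I$. So $R_\ell(\epsilon)$ is at most the exact Bayes error at noise variance $(1+C\epsilon)\sigma^2$. □

This regime allows $n<g$, duplicated columns, and coefficients that cannot be estimated consistently. Since $\mathcal R$ is monotone, the procedure attains the exact limiting Bayes error unless the noise level is one of its countably many jumps.

### 5.2 Two necessary conditions

*The point mass is necessary.* Take two scalar genes with the same nonzero column, uniform weights and no point mass. Give them the centers $\{0,L\}$ and $\{0,2L,4L\}$, or alternatively $\{0,3L\}$ and $\{0,L,2L\}$. In both models the sum of the centers is uniform on $\{0,L,\dots,5L\}$, so the data have the same law. For large $L$ and small $\epsilon$, each oracle is almost error-free. The two models partition the six clusters differently, so no procedure serves both.

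*The logarithm is necessary.* Take $g=1$, $X=I_q$, $\sigma=1$, the mixture $\frac12\delta_0+\frac12N(0,1)$, and a uniformly random active gene. Given its coefficient row $b\in\mathbb R^p$, the $\chi^2$ divergence of the data from pure noise is $(e^{\|b\|^2}-1)/q$. If $p\to\infty$ and $p=o(\log q)$, this tends to zero in probability. The data are then asymptotically independent of the labels, and every procedure has error at least $1/2-o(1)$. Yet $R_\ell(\epsilon)+\epsilon<1/2$ for small $\epsilon$.

## References

Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604.

Fan, Z., Guan, L., Shen, Y., and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

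Fan, Z., Shen, Y., Wang, H., and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Heilbronn, H. (1937). On an inequality in the elementary theory of numbers. *Proceedings of the Cambridge Philosophical Society*, 33:207–209.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.

Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors*. American Mathematical Society.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3):445–446.

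Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403.

Mukherjee, S., Sen, B., and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

Rohrbach, H. (1937). Beweis einer zahlentheoretischen Ungleichung. *Journal für die reine und angewandte Mathematik*, 177:193–196.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3):587–600.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56(8):3712–3720.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *Advances in Neural Information Processing Systems*, 30.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 39(1):209–214.

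Yao, Y., Dai, W., Wang, S., Liu, Z., and Zhang, H. (preprint). Identifying group-wise mixtures in high-dimensional multi-task learning model with an application in reconstructing brain subnetworks.
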